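# The Mixing Threshold of Inhibitory Poisson Autoregressive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-linear Poisson autoregressive models with non-positive weights describe networks in which each event suppresses later events. Such a network always has a stationary distribution, but the general bound on the time needed to reach it is exponential in the number of nodes $M$. This paper asks how much inhibition a network can carry before it mixes slowly. Let $R$ be the largest total inhibition leaving a node, with each edge multiplied by the baseline rate of its target. For weights in $[-1,0]$ and bounded baseline rates, the worst-case mixing time is $O(\log M)$ if $R<e$, $O(M\log M)$ if $R=e$, and exponential if $R>e$. The upper bounds hold on every directed graph, with no assumption on symmetry, degrees or short cycles. For weights of arbitrary size, $R\le 2.09$ suffices for logarithmic mixing. We also show that the analogue of the uniqueness criterion for repulsive gases fails on directed networks. The upper bounds come from comparing chains of fractional spikes with a backward random walk through a true trajectory of the process.

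## 1 Inhibitory Count Processes in High Dimensions

Consider a population of neurons that can only inhibit one another. A burst of spikes quiets the population, and the resulting silence permits another burst. When inhibition is mild these echoes fade quickly, and when it is strong they can outlast any experiment. Someone who records or simulates the population will want to know *"how strong can the inhibition be before the network stops forgetting how it started?"*

Hall, Raskutti and Willett [1] model such data by a log-linear Poisson autoregressive (PAR) process with non-positive weights. Their subject is estimation, which has since been studied in related models [2, 3]. They also bound the mixing time of symmetric networks. As they point out, that bound is very slow for large $M$ and takes no account of sparsity.

The usual route to a better bound is contraction under a coupling [4]. This idea underlies stability conditions for nonlinear Hawkes processes [5] and count autoregressions [6], and mixing bounds for Bernoulli autoregressions [7]. For the PAR model it requires one spike to suppress fewer than one spike on average. Finer results on inhibition, such as [8], concern recurrence in a fixed dimension.

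The closest prior work concerns Gibbs measures. Weitz [9] proved correlation decay for the hard-core model up to the tree threshold, at which activity times degree is approximately $e$. Rapid mixing is known below that threshold [10] and at it [11]. Michelen and Perkins [12] obtained the constant $e$ for repulsive gases, and Feng, Guo and Yang [13] treat scan dynamics for positively weighted restricted Boltzmann machines. All of these models have symmetric interactions. For directed hard exclusion, $e$ is the threshold on Poisson trees [14, 15], and certain lattices have been analyzed [16]. We know of no comparable result for arbitrary directed networks.

Directed networks are difficult because the chain is generally not reversible and its stationary law has no explicit form. The inputs to a node may also be strongly dependent. That dependence can lower the threshold, as Section 3.2 shows.

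The contributions of this paper are:

- A gradient bound and a mixing bound for every inhibitory PAR network.
- The exact worst-case threshold $R=e$ for weights in $[-1,0]$, including polynomial mixing at the threshold.
- Directed networks that satisfy the analogue of the criterion in [12] and yet mix slowly.

Two ideas come from the correlation decay literature. The square-root metric, together with the inequality $ze^{-z}\le 1/e$, appears in [12], and Hölder-type bounds on sums over paths appear in [17]. The new step is a way to normalize such sums without a tree recursion.

Section 2 defines the model, Section 3 states the results, and Section 4 proves them. Section 5 discusses their scope. One scalar lemma is left to the appendix.

## 2 Problem Formulation

Given $X_t\in\mathbb Z_+^M$, the coordinates of $X_{t+1}$ are independent, with
$$X_{t+1,m}\mid X_t\sim\operatorname{Poisson}(\lambda_m(X_t)),\qquad \lambda_m(x)=\exp\Big(\nu_m+\sum_jA_{mj}x_j\Big).$$
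We assume $A_{mj}\le0$ throughout and write
$$a_{mj}=|A_{mj}|,\qquad \mu_m=e^{\nu_m},\qquad \Lambda=\sum_m\mu_m .$$
Let $\Pi_v$ be the product Poisson mass function with mean vector $v$, so that the transition kernel is $P(x,\cdot)=\Pi_{\lambda(x)}$. Since $P(x,0)\ge e^{-\Lambda}$, there is a unique stationary law $\pi$, and
$$d(t):=\sup_x\|P^t(x,\cdot)-\pi\|_{TV}\le(1-e^{-\Lambda})^t.\tag{1}$$
The mixing time is $t_{\rm mix}=\min\{t:d(t)\le1/4\}$.

We measure inhibition by two numbers:
$$R=\max_j\sum_m\mu_ma_{mj},\qquad R_{\rm sat}=\max_j\sum_m\mu_m(1-e^{-a_{mj}}).$$
The second is the largest expected number of spikes that a single spike can suppress. The first is its linearization in the weights. The coupling condition is $R_{\rm sat}<1$.

For a function $F$ on $\mathbb Z_+^M$, let $D_jF(x)=F(x+\mathbf e_j)-F(x)$. We use two elementary identities, the first for bounded $F$:
$$\frac{\partial}{\partial v_j}\sum_x\Pi_v(x)F(x)=\sum_x\Pi_v(x)D_jF(x),\qquad (x_j+1)\Pi_v(x+\mathbf e_j)=v_j\Pi_v(x).\tag{2}$$

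## 3 Main Results

The sharp statements concern the range of weights used in the experiments of [1].

**Assumption 1.** $A\in[-1,0]^{M\times M}$.

We begin with a bound that does not need this assumption. Define
$$w(a)=\begin{cases}a-0.244\,a(1-e^{-a}),&a\le1,\\ 0.825\,a,&a>1,\end{cases}\qquad \sigma(a)=\begin{cases}0.089\,a(1-e^{-a}),&a\le1,\\ a/6,&a>1,\end{cases}$$
and
$$H_j=\sum_m\mu_m\sigma(a_{mj}),\qquad \Theta_j=\frac{1+e^{2H_j}}2,\qquad K_{mj}=\frac1e\,\mu_m\,w(a_{mj})\,\Theta_j .$$

**Theorem 1.** *Let $X_0\sim\Pi_v$ with $v\in(0,\infty)^M$, and put $r_0=v$ and $r_t=\lambda(X_{t-1})$. For bounded $F$ and $n\ge0$, let $G(v)=\mathbb EF(X_n)$. Then for every $\delta\in\mathbb R^M$,*
$$\big(\delta^\top\nabla G(v)\big)^2\le\Big(\sum_{m,j}(K^n)_{mj}\frac{\delta_j^2}{v_j}\Big)\;\mathbb E\sum_mr_{n,m}\big(D_mF(X_n)\big)^2.\tag{3}$$
*Consequently,*
$$d(n+1)\le2\big(\Lambda\,\mathbf 1^\top K^n\mu\big)^{1/2}.\tag{4}$$

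Compared with $\mu_ma_{mj}/e$, the entry $K_{mj}$ contains a loss $\Theta_j\ge1$ and a gain $w(a)\le a$. Under Assumption 1, the gain covers the loss whenever $R\le e$.

**Theorem 2.**

1. *Under Assumption 1, if $R<e$, then $d(n+1)\le2\Lambda(R/e)^{n/2}$.*
2. *Under Assumption 1, if $R\le e$ and $\Lambda\ge1$, then $d(n+1)\le2\Lambda\exp\!\big(-n/(800\Lambda)\big)$.*
3. *For arbitrary $A\le0$, part 1 holds if each $a_{mj}>1$ is replaced by $1.3\,a_{mj}$ in the definition of $R$. In particular, $R\le2.09$ implies $t_{\rm mix}=O(\log(2+\Lambda))$.*

Under Assumption 1 we have $R\le1.59\,R_{\rm sat}$, so part 1 covers every network with $R_{\rm sat}<1$. For weak weights it enlarges the admissible inhibition by a factor approaching $e$. Two examples show the limits of any further improvement.

### 3.1 Example 1: Regular Networks

The constant $e$ cannot be increased, even for sparse symmetric networks.

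**Theorem 3.** *For every $R>e$ there are an integer $\rho\ge R$ and a constant $\alpha>0$ with the following property. For all large $M$, some symmetric network with $\nu=0$ and $\rho$ non-zero entries per row, each equal to $-R/\rho$, has $t_{\rm mix}\ge e^{\alpha M}$.*

Together with (1) and Theorem 2, this answers the question in the introduction.

**Corollary 1.** *Fix $R_0>0$ and $\nu_{\max}\ge0$. Among networks satisfying Assumption 1, $R\le R_0$ and $\max_m\nu_m\le\nu_{\max}$, the largest mixing time is*
$$O(\log M)\ \text{ if }R_0<e,\qquad O(M\log M)\ \text{ if }R_0=e,\qquad e^{\Theta(M)}\ \text{ if }R_0>e.$$

### 3.2 Example 2: Strong Directed Inhibition

For a gas with repulsive pair potential $\phi$, the criterion of [12] is that the activity times $\int(1-e^{-\phi})$ is less than $e$. Its analogue here is $R_{\rm sat}<e$. This does not ensure logarithmic mixing, even if the corresponding row sums are also below $e$.

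**Theorem 4.** *There is $\alpha>0$ such that, for arbitrarily large $M$, some network with $\mu_m\equiv0.54$ and at most five non-zero entries in each row and column has $t_{\rm mix}\ge\alpha M/\log M$. These networks have $R_{\rm sat}\le2.7<e$.*

## 4 Proofs

### 4.1 Proof of Theorem 1

We write the derivative of $G$ as an integral over paths, with density $W$. We then construct a positive density $U$ and apply the Cauchy–Schwarz inequality to $W=\sqrt U\cdot W/\sqrt U$.

For a weight $a\ge0$ and $u\in[0,1]$, put
$$b=1-e^{-a},\quad q=e^{-a/2},\quad c=1-q,\quad \ell(u)=1-ub,\quad g(u)=e^{-ua},\quad \eta=\ell-g\ge0 .$$
A spike multiplies the rate of its target by $e^{-a}$. We interpolate between $1$ and this factor by
$$f=\tfrac12(\ell+g)\quad\text{if }a\le1,\qquad f=g\quad\text{if }a>1 .$$
Define
$$Q=\frac{(f')^2}{g},\qquad \xi=\Big(\ell-\frac{f^2}g\Big)_+,\qquad k=\frac{f^2}g-2f+\ell+\xi .$$
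For $a\le1$ we have $\xi=0$ and $k=\eta+\eta^2/(4g)$. For $a>1$ we have $\xi=\eta$ and $k=2\eta$. In both cases $k\ge\xi\ge0$.

A subscript $mj$ means that $a=a_{mj}$, and a subscript $\cdot j$ denotes the resulting vector indexed by $m$. Operations on vectors are entrywise.

**Step 1: Expansion over paths.** The vector $\lambda(x)f_{\cdot j}(u)$ moves from $\lambda(x)$ to $\lambda(x+\mathbf e_j)$ as $u$ goes from $0$ to $1$. By (2), for bounded $\Phi$,
$$D_jP\Phi(x)=\int_0^1\sum_{m,y}\lambda_m(x)f'_{mj}(u)\,\Pi_{\lambda(x)f_{\cdot j}(u)}(y)\,D_m\Phi(y)\,du .$$

A path $\gamma$ consists of states $x_0,\dots,x_n$, nodes $j_0,\dots,j_n$ with $a_{j_{s+1}j_s}>0$, and numbers $u_0,\dots,u_{n-1}\in[0,1]$. We write $\int d\gamma$ for summation over the states and nodes and integration over the $u_s$. The scalars $f_s',c_s,q_s,Q_s$, and later $\omega_s$, refer to the weight $a_{j_{s+1}j_s}$ and the argument $u_s$. Iterating the last display gives
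$$\delta^\top\nabla G(v)=\int\delta_{j_0}\,D_{j_n}F(x_n)\,W(\gamma)\,d\gamma,\tag{5}$$
where
$$W(\gamma)=\Pi_v(x_0)\prod_{s<n}\lambda_{j_{s+1}}(x_s)\,f_s'\;\Pi_{\lambda(x_s)f_{\cdot j_s}(u_s)}(x_{s+1}).$$
The integral converges absolutely because $\lambda\le\mu$.

**Step 2: A backward walk.** Let $h_j(u)=\sum_m\mu_mk_{mj}(u)$. By Lemma 1(i) in the appendix, $0\le h_j\le2H_j$, and both $2\int uh_j$ and $2\int(1-u)h_j$ are at most $H_j$. Bounding the exponential by its chord on $[0,2H_j]$ shows that $2\int ue^{h_j}$ and $2\int(1-u)e^{h_j}$ are at most $\Theta_j$. Hence
$$\omega_{mj}(u):=\frac{2c_{mj}e^{h_j(u)}}{\Theta_j}\quad\text{satisfies}\quad\int_0^1u\,\omega_{mj}\le c_{mj},\quad\int_0^1(1-u)\,\omega_{mj}\le c_{mj}.\tag{6}$$
Define the normalizer
$$N_m(r,x)=\sum_ic_{mi}\Big(r_i+\frac{x_i}{q_{mi}}\Big).$$

Draw a true trajectory $X_0,\dots,X_n$, and give each terminal node $j_n$ the weight $r_{n,j_n}(D_{j_n}F(X_n))^2$. Now move backward in time. Given $j_{s+1}=m$, choose $(j_s,u_s,\epsilon_s)=(j,u,\epsilon)$ with density
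$$\frac{(1-u)\,\omega_{mj}(u)\,r_{s,j}}{N_m(r_s,X_s)}\quad\text{if }\epsilon=0,\qquad\frac{u\,\omega_{mj}(u)\,X_{s,j}}{q_{mj}N_m(r_s,X_s)}\quad\text{if }\epsilon=1 .$$
The choice $\epsilon=1$ selects a spike that occurred, and $\epsilon=0$ selects one that could have occurred. The walk is killed if $m$ has no inputs. By (6), each step has total mass at most one. The total expected weight of all walks is therefore at most
$$\mathcal E:=\mathbb E\sum_mr_{n,m}(D_mF(X_n))^2 .$$

Change variables to $x_s=X_s-\epsilon_s\mathbf e_{j_s}$ for $s<n$, and $x_n=X_n$. Put
$$p_s(\epsilon)=\lambda_{j_{s+1}}(x_s+\epsilon\mathbf e_{j_s})\,P(x_s+\epsilon\mathbf e_{j_s},x_{s+1}).$$
The second identity in (2) gives
$$\mathcal E\ge\int(D_{j_n}F(x_n))^2\,v_{j_0}\Pi_v(x_0)\;\mathbb E_\epsilon\prod_{s<n}\frac{\omega_s\,p_s(\epsilon_s)}{q_s^{\epsilon_s}N_{j_{s+1}}(r_s,x_s+\epsilon_s\mathbf e_{j_s})}\,d\gamma .$$
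Here the $\epsilon_s$ are independent Bernoulli$(u_s)$ variables, and $r_{s+1}=\lambda(x_s+\epsilon_s\mathbf e_{j_s})$.

The means of these rate vectors are $\bar r_0=v$ and $\bar r_{s+1}=\lambda(x_s)\ell_{\cdot j_s}(u_s)$. Since $r_s$ is independent of $\epsilon_s$, the $s$-th denominator has mean
$$B_s=(1-u_sc_s)\,N_{j_{s+1}}(\bar r_s,x_s)+u_sc_s .$$
Apply $\mathbb EY\ge\exp(\mathbb E\log Y)$ to the whole product, and then $\mathbb E\log Y\le\log\mathbb EY$ to each denominator. We obtain
$$\int(D_{j_n}F(x_n))^2\,U(\gamma)\,d\gamma\le\mathcal E,\tag{7}$$
where
$$U(\gamma)=v_{j_0}\Pi_v(x_0)\prod_{s<n}\frac{\omega_s\,p_s(0)^{1-u_s}p_s(1)^{u_s}}{B_s}.$$

**Step 3: The remaining factor.** For a single Poisson coordinate,
$$\frac{\Pi_{\lambda f}(y)^2}{\Pi_\lambda(y)^{1-u}\,\Pi_{\lambda e^{-a}}(y)^u}=e^{\lambda(k-\xi)}\,\Pi_{\lambda f^2/g}(y).\tag{8}$$
Set $\tilde r_0=v$ and $\Delta_0=0$, and define
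$$\tilde r_{s+1}=\lambda(x_s)\,\frac{f_{\cdot j_s}(u_s)^2}{g_{\cdot j_s}(u_s)},\qquad\Delta_{s+1}=\sum_i\mu_i\,\xi_{ij_s}(u_s).$$
Since $\lambda\le\mu$ and $k\ge\xi$, the product over coordinates of the exponential factors in (8) is at most $\exp(h_{j_s}(u_s)-\Delta_{s+1})$. The term $h_{j_s}$ cancels against the one in $\omega_s$. Dropping $e^{-\Delta_n}\le1$, we find
$$\frac{W^2}U\le\frac{\Pi_{\tilde r_n}(x_n)}{v_{j_0}}\prod_{s<n}\left[\Pi_{\tilde r_s}(x_s)\,e^{-\Delta_s}\,\lambda_{j_{s+1}}(x_s)\,B_s\,\frac{Q_s\Theta_{j_s}}{2c_s}\right].\tag{9}$$

Fix the nodes and all variables before time $s$. Write $m=j_{s+1}$, $j=j_s$ and $z=\sum_ib_{mi}\tilde r_{s,i}$. For $X\sim\Pi_{\tilde r_s}$,
$$\mathbb E\lambda_m(X)=\mu_me^{-z},\qquad\mathbb E[X_i\lambda_m(X)]=\mu_me^{-z}\,\tilde r_{s,i}\,q_{mi}^2 .$$
Because $c(1+q)=b$, it follows that
$$\mathbb E[\lambda_m(X)N_m(\tilde r_s,X)]=\mu_m\,ze^{-z}.$$
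Also $N_m(\bar r_s,x)\le N_m(\tilde r_s,x)+\Delta_s$, since $\ell\le f^2/g+\xi$ and $c\le1$.

Put $z'=z+\Delta_s$, which does not depend on $u_s$. Summing the $s$-th bracket in (9) over $x_s$ and integrating over $u_s$ gives at most
$$\mu_m\Theta_j\,\frac{e^{-z'}}{2c_{mj}}\int_0^1Q_{mj}(u)\big[(1-uc_{mj})z'+uc_{mj}\big]du\le K_{mj},$$
by Lemma 1(ii). This bound is uniform in the earlier variables. We may therefore sum (9) over $x_n$ and then remove the brackets in the order $s=n-1,\dots,0$. The result is
$$\int\delta_{j_0}^2\,\frac{W^2}U\,d\gamma\le\sum_{m,j}(K^n)_{mj}\frac{\delta_j^2}{v_j}.\tag{10}$$
Equations (5), (7) and (10), with the Cauchy–Schwarz inequality, prove (3).

**Step 4: Total variation.** Take $0\le F\le1$ and two states $x,x'$. Move $v$ from $\lambda(x)$ to $\lambda(x')$ in unit time, with each $\sqrt{v_j}$ changing linearly. Along this curve $v\le\mu$, $\dot v_j^2/v_j\le4\mu_j$ and $\mathcal E\le\Lambda$. Since $G(\lambda(x))=P^{n+1}F(x)$, inequality (3) gives
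$$|P^{n+1}F(x)-P^{n+1}F(x')|\le2(\Lambda\,\mathbf 1^\top K^n\mu)^{1/2}.$$
Averaging $x'$ over $\pi$ proves (4). ∎

### 4.2 Proof of Theorem 2

We have $0.244-0.089e>1/500$, and $1-e^{-a}\ge a/2$ on $[0,1]$. The definitions of $w$ and $\sigma$ then give
$$w(a)+e\sigma(a)\le\begin{cases}a-a^2/1000,&a\le1,\\ 1.3\,a,&a>1.\end{cases}\tag{11}$$

Consider a non-zero column $j$, and let $C_j=e^{-1}\sum_m\mu_mw(a_{mj})>0$. In each part of the theorem, (11) gives $C_j+H_j\le1$. The inequality $e^{2H}\le(1+H)/(1-H)$, valid for $0\le H<1$, yields $\Theta_j\le1/(1-H_j)$. Hence
$$\sum_mK_{mj}\le\frac{C_j}{1-H_j}\le C_j+H_j .$$
With $\kappa=\max_j(C_j+H_j)$, the bound (4) becomes $d(n+1)\le2\Lambda\kappa^{n/2}$.

**Parts 1 and 3.** These now follow directly from (11).

**Part 2.** Let $R_j=\sum_m\mu_ma_{mj}\le e$. By the Cauchy–Schwarz inequality, $\sum_m\mu_ma_{mj}^2\ge R_j^2/\Lambda$. The function $y-y^2/(1000\Lambda)$ increases on $[0,e]$, so
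$$C_j+H_j\le\frac1e\Big(R_j-\frac{R_j^2}{1000\Lambda}\Big)\le1-\frac1{400\Lambda}.$$
This gives the stated bound. ∎

### 4.3 Proof of Theorem 3

Suppose a decreasing map $\varphi$ has a fixed point $y_*\in(0,1)$ with $\varphi'(y_*)<-1$. Then for each small $\varepsilon>0$ there is $\zeta>0$ such that
$$\varphi(y_*-\varepsilon)\ge y_*+\varepsilon+2\zeta,\qquad\varphi(y_*+\varepsilon)\le y_*-\varepsilon-2\zeta.\tag{12}$$
This applies to $\varphi(y)=e^{-Ry}$ when $R>e$, because $\varphi'(y_*)=-Ry_*<-1$.

Choose an integer $L\ge1$ with $\mathbb E(\operatorname{Poisson}(1)-L)_+\le\zeta$. By [18], for fixed even $\rho\ge4$ and all large $M$, there is a $\rho$-regular graph whose non-trivial adjacency eigenvalues have modulus at most $3\sqrt\rho$. Let $V$ be its adjacency matrix divided by $\rho$. Take $\rho\ge R$ large enough that
$$\|V-\mathbf 1\mathbf 1^\top/M\|_{\rm op}\le\zeta/(RL),$$
and set $A=-RV$.

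Write $\langle x\rangle$ for the average of the coordinates of $x$. Define the disjoint non-empty sets
$$\mathcal L=\{x:\langle x\rangle\le y_*-\varepsilon\},\qquad\mathcal H=\{x:\langle x\wedge L\rangle\ge y_*+\varepsilon\}.$$
If $X_t=x\in\mathcal L$, Jensen's inequality gives $\langle\lambda(x)\rangle\ge\varphi(\langle x\rangle)$. All rates are at most one, so (12) and the choice of $L$ imply
$$\mathbb E\langle X_{t+1}\wedge L\rangle\ge y_*+\varepsilon+\zeta .$$
If $X_t=x\in\mathcal H$, then $\lambda(x)\le\lambda(x\wedge L)$, and the spectral bound gives
$$\mathbb E\langle X_{t+1}\rangle\le\varphi(\langle x\wedge L\rangle)+\zeta\le y_*-\varepsilon-\zeta .$$

By Hoeffding's inequality and the Poisson Chernoff bound, the chain moves from either set to the other with probability at least $1-e^{-\alpha'M}$, for some $\alpha'>0$. The laws at time $t$ of chains started in opposite sets are thus at total variation distance at least $1-2te^{-\alpha'M}$. Hence $d(t)\ge\frac12-te^{-\alpha'M}$, which proves the claim. ∎

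### 4.4 Proof of Theorem 4

Let $\varphi(y)=(1-e^{-0.54})(1-y)^5$. Since $\varphi(1/6)>0.167>1/6$, its fixed point satisfies $y_*>1/6$. Thus $\varphi'(y_*)=-5y_*/(1-y_*)<-1$, and (12) holds. Fix $a$ with $e^{-a}\le\zeta$.

Arrange the nodes in layers $0,\dots,L$, each of size $n$. Connect each layer to the next by five independent uniform perfect matchings. Give every edge weight $-a$, adding the weights of repeated edges.

Let $y_t$ be the fraction of nodes in layer $t$ with a positive count at time $t$. The state of that layer at that time is independent of the matchings that lead out of it. Given this state, each node of layer $t+1$ has five silent inputs with probability $(1-y_t)^5$. Exposing the $5n$ edges one at a time gives a Doob martingale for the number of such nodes, with increments at most two.

A node with silent inputs fires with probability $1-e^{-0.54}$. Any other node fires with probability at most $e^{-a}\le\zeta$. The Azuma and Hoeffding inequalities therefore give
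$$\mathbb P\big(|y_{t+1}-\varphi(y_t)|>2\zeta\big)\le4e^{-\alpha'n}$$
for a constant $\alpha'>0$.

Start one chain with $y_0=0$ and another with $y_0=1$. By (12), they alternate between opposite sides of $y_*$ up to time $L$, apart from failure probabilities whose sum, averaged over the matchings, is at most $8Le^{-\alpha'n}$. Take $n=\lceil\log(32L)/\alpha'\rceil$. For some fixed choice of matchings this sum is at most $1/4$, so $d(L)\ge3/8$. Since $M=n(L+1)$, we have $t_{\rm mix}>L\ge\alpha M/\log M$. ∎

## 5 Discussion

For a small weight $a$, the proof gains a relative factor of about $a/4$ through $w$ and loses about $ea/12$ through $\Theta_j$. The argument reaches the exact threshold because $e<3$. The surplus is what gives polynomial mixing at $R=e$. We do not claim that the order $M\log M$ is optimal there.

### 5.1 Rows and columns of $A$

The number $R$ constrains only columns, so Theorem 2 allows a node to be inhibited by the entire network. Theorem 1 also gives a condition on rows. Let
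$$R'=\max_m\sum_ja_{mj}\mu_j,\qquad\chi=\max_j\sum_m\mu_ma_{mj}^2 .$$
Since $w(a)\le a$ and $\sigma(a)\le a^2/6$, we have $K_{mj}\le e^{\chi/3-1}\mu_ma_{mj}$. Therefore, for every $A\le0$,
$$d(n+1)\le2\Lambda\big(e^{\chi/3}R'/e\big)^{n/2}.$$
When $\chi$ is small, the row condition thus also reaches nearly $e$. We do not know whether the factor $e^{\chi/3}$ can be removed.

### 5.2 Large weights

Without Assumption 1, our results place the threshold for $R$ between $2.09$ and $e$. We expect it to equal $e$, but have not proved this. For $R_{\rm sat}$, coupling and Theorem 4 place the threshold for logarithmic mixing between $1$ and $2.7$.

### 5.3 Stationarity

The estimation bounds of [1] do not assume stationarity, and Corollary 1 shows when this matters. Below the threshold, discarding $O(\log(M/\varepsilon))$ observations leaves a record within total variation distance $\varepsilon$ of a stationary one. Any guarantee proved for stationary data then transfers. Above the threshold, even a bounded-degree network can stay far from stationarity for an exponentially long time.

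## 6 Conclusions

For inhibitory PAR networks with weights in $[-1,0]$, the worst-case mixing time changes from logarithmic to exponential at $R=e$. Directed edges do not lower this threshold, although they do invalidate the corresponding criterion based on $R_{\rm sat}$. The proof of the upper bounds uses only the conditional Poisson structure and never needs the stationary law. Higher-order processes and inhibitory Hawkes processes are natural next cases for the same method.

## 7 Appendix

### 7.1 Supplementary Lemma

We use the notation of Section 4.1. Unmarked integrals are over $u\in[0,1]$.

**Lemma 1.** *For every $a>0$:*

*(i) $k\le2\sigma(a)$, and both $2\int uk$ and $2\int(1-u)k$ are at most $\sigma(a)$.*

*(ii) For all $z\ge0$,*
$$I(z):=\frac{e^{1-z}}{2c}\int Q\,[(1-uc)z+uc]\le w(a).$$

*Proof.* Put $\theta=a/2$ and $\tau=\tanh(a/4)=c/(1+q)$, so that $b=4\tau/(1+\tau)^2$. We use the standard bounds $0\le\theta\coth\theta-1\le\theta^2/3$.

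**Part (i).** The ratio $\eta(u)/(u(1-u))$ is the second divided difference of $g$ at $0,u,1$. By the Hermite–Genocchi formula it is convex and decreasing in $u$, since $g''$ is. Its endpoint values are $a-b$ and $b-ae^{-a}$. Their sum is $ab$, and their difference is $2b(\theta\coth\theta-1)\le a^2b/6$. Bounding the ratio by its chord gives
$$2\int u\eta\le J:=2\int(1-u)\eta\le\frac{ab}{12}\Big(1+\frac a{30}\Big),\qquad\eta\le\frac{ab}8\Big(1+\frac a6\Big).\tag{13}$$

Suppose $a\le1$. Hoeffding's lemma gives $\ell/g\le e^{a^2/8}<17/15$, so $k\le\frac{31}{30}\eta$. The claim follows from (13), because
$$\tfrac1{12}\big(\tfrac{31}{30}\big)^2<0.089,\qquad\tfrac{31}{30}\cdot\tfrac7{48}<0.178 .$$

Suppose $a>1$, so that $k=2\eta$. Since $\eta$ is concave and non-negative, $\max\eta\le2\int\eta\le2J$. It therefore suffices to show that $J\le a/12$. For $a\le2$ this follows from (13), as $(1-e^{-2})\frac{16}{15}<1$. For $a\ge2$, use the exact value $J=1-b/3-2(a-b)/a^2$ to obtain
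$$12a^2\Big(\frac a{12}-J\Big)=(a-2)(a^2-6a+12)-4e^{-a}(a^2-6)\ge(a-2)\big(3-4(a+2)e^{-a}\big)\ge0 .$$

**Part (ii).** Suppose $a\le1$, and let $S=\sinh\theta/\theta$. Then
$$Q=\frac{(b+ag)^2}{4g}=\frac{ab}2\Big(1+\cosh\big(\theta(2u-1)+\log S\big)\Big).$$
Direct integration shows that $2\int uQ$ and $2\int(1-u)Q$ equal
$$ab\left[1+\frac{S^2-1}4\Big(1\pm\frac{\theta\coth\theta-1}\theta\Big)\right].$$
The ratios $(S^2-1)/\theta^2$ and $\theta/\tau$ increase with $\theta$. At $\theta=1/2$ they are less than $0.345$ and $2.042$, respectively. Both integrals are therefore at most
$$ab\big[1+\tfrac7{24}(0.345)(2.042)^2\tau^2\big]\le ab(1+0.42\tau^2).$$
Now write $(1-uc)z+uc=(1-u)z+u(qz+c)$. This gives
$$I(z)\le ab(1+0.42\tau^2)\,\frac{(z+\tau)e^{1-z}}{4\tau}\le ab\,\frac{(1+0.42\tau^2)e^\tau}{4\tau}.$$
For $\tau\le1/4$ we have $e^\tau\le1+\tau+0.55\tau^2$ and $0.42e^\tau\le0.54$. Hence
$$\frac{a-I(z)}{ab}\ge\frac{(1+\tau)^2-(1+\tau+1.09\tau^2)}{4\tau}=\frac{1-0.09\tau}4>0.244 .$$

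Suppose $a>1$. Then $Q=a^2g$ is decreasing and $\int Q=ab$, so $y:=c\int uQ/(ab)$ is at most $c/2$. Maximizing over $z$ gives
$$I(z)\le\frac{ab}{2c}\,(1-y)\,e^{y/(1-y)}.$$
The right side increases with $y$, and at $y=c/2$ it equals $ae^\tau/(1+\tau)^2$. The function $e^\tau/(1+\tau)^2$ decreases on $[0,1]$ and is less than $0.825$ at $\tau=0.244$. Since $\tau>\tanh(1/4)>0.244$, the claim follows. ∎
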